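# One compatible critic: a dichotomy for policy parametrizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for parametrized policy optimization usually require a compatible linear critic for many policies, and often state coverage as well. We ask what is possible when only the best policy in the class has such a critic and nothing else is assumed about the MDP. The answer depends on the parametrization. For the linear policies that arise in the Fisher–Rao version of PPO, polynomially many on-policy rollouts suffice, on arbitrary Polish state and action spaces. For two-action policies that apply a link function to a linear logit, polynomially many rollouts suffice if and only if the link is a polynomial. If $N$ bounds the dimensions, the horizon and the inverse accuracy, a link of degree $q$ costs $N^{q+O(1)}$ rollouts. Softmax costs $N^{\Theta(\log N)}$, even when all logits lie in $[0,1]$. We also show that projected natural policy gradient can remain at a suboptimal linear policy although every policy is compatible.

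## 1 Introduction

Natural policy gradient (NPG) [3] and Proximal Policy Optimization (PPO) [4] are used with parametrized policies. Their global theory rests on compatible function approximation [2], which asks that advantage functions be linear in known features. The standard analyses impose this at every iterate, together with a coverage or transfer condition [5, 6]. Coverage can be dropped if the action values of all policies are linear [7]. If only the optimal action values are linear, exponentially many samples may be needed [9, 10, 11].

Lascu, Šiška and Szpruch [1] derived a version of PPO whose penalty is the Fisher–Rao (FR) distance between squared densities. This geometry led them to policies whose densities are linear in the parameter, and they state a global rate for projected NPG on this class. Among the limitations of their theory they list its use of exact advantages and occupancy measures, and of linear policies in place of log-linear ones.

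We show that the linear parametrization has a provable advantage. With linear policies, a critic that is compatible with one policy is enough to match that policy using sampled rollouts and no coverage. The same statement is false for log-linear policies, and for every other non-polynomial link.

### 1.1 Our contribution

Let $m$ and $d$ be the actor and critic dimensions, and let $H$ be the effective horizon.

- For linear policies, $\widetilde O(md(m+d)H^2/\varepsilon^2)$ rollouts suffice to come within $\varepsilon$ of any compatible policy in the class, in normalized value (Theorem 3.2). The state-value function is unrestricted, and the bound is stable under approximation error.
- For the FR-regularized objective no critic is needed. It is enough that the regularized optimum is a linear policy with positive density (Corollary 3.3).
- We determine the links for which one compatible critic gives polynomial sample complexity: they are exactly the polynomials (Theorem 3.4). The exponent is the degree, up to an additive constant. For softmax the complexity is $N^{\Theta(\log N)}$.
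- A four-state example shows that the rate stated for projected NPG in [1, Theorem 3.8] does not hold (Proposition 2.2). Our upper bounds therefore use a different scheme.

The main technical step is the lower bound (Theorem 3.5). It uses finite differences of the link to hide an exact reward needle behind a low-dimensional advantage function.

### 1.2 Related work

One line of work studies gradient methods on restricted classes. Such classes can have bad stationary points [18, 20]. Global results use closure or gradient dominance [18, 19], or coverage [5, 6]. Without a critic, the cost of competing with a class is in general exponential [22].

A second line removes coverage through realizability. The results in [7, 8] assume linear action values for all policies. Restricting that assumption to a class leads to computational hardness [21]. The closest positive result is the linear $Q^*/V^*$ model of Du et al. [12]. If a linear policy is globally optimal and has linear action values, then $V^*$ is linear in $md$ features, and [12] gives a polynomial bound. Theorem 3.2 allows an arbitrary state baseline and a comparator that is not optimal. Modeling the advantage alone goes back at least to Robins [26].

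The closest lower bounds [9, 10, 11] concern greedy policies, which are the limit of unbounded logits. Like them, we hide a reward that is found only by guessing a secret. Our bound applies to smooth policies whose action probabilities stay away from $0$ and $1$. To our knowledge, no separation between linear and log-linear policies of this kind was known.

Our scheme combines known ideas: tests of averaged residuals [13], optimistic exponential weights [14, 15], and the trace inequality of [16]. The bounds in [12, 13] are at least quadratic in the rank. We draw the batch length from a heavy-tailed law, in the spirit of Levin's work investment strategy [17]. This makes the dependence linear, which is what matches the lower bound.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Let $(S,A,P,r,\gamma)$ be an MDP with Polish $S$ and $A$, reward $|r|\le1$ and initial law $\rho$. Put $H=(1-\gamma)^{-1}$. Write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ for the value, action-value and advantage functions. Let $\mathsf E_\pi$ denote integration against the normalized discounted state-action occupancy measure of $\pi$, and set
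$$J(\pi)=(1-\gamma)V_\pi(\rho)=\mathsf E_\pi[r].$$

A *rollout* starts from $\rho$ and ends after each step with probability $1-\gamma$. Its expected total reward is $V_\pi(\rho)$, and its last state-action pair is a sample from the occupancy measure. The learner knows $\gamma$, the policy class and the features. It observes the MDP only through rollouts.

We use the performance difference lemma [23] in the form
$$\mathsf E_\mu[r-A_\pi]=J(\pi)\qquad\text{for all policies }\mu,\pi. \tag{1}$$

### 2.2 Linear policies and compatible critics

Fix $\lambda\in\mathcal P(A)$ and bounded measurable features $\psi:S\times A\to\mathbb R^m$ and $\phi:S\times A\to\mathbb R^d$. As in [1], a *linear class* is $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with
$$\pi_\theta(\mathrm da|s)=u_\theta(s,a)\lambda(\mathrm da),\qquad u_\theta=\langle\theta,\psi\rangle .$$
Here $\Theta$ is any set of parameters for which $u_\theta(s,\cdot)$ is a probability density at every state. For $w\in\mathbb R^d$, define
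$$f_{\pi,w}(s,a)=\Big\langle w,\phi(s,a)-\int_A\phi(s,a')\pi(\mathrm da'|s)\Big\rangle,\qquad \|w\|_\phi=\sup_{s,a,a'}\langle w,\phi(s,a)-\phi(s,a')\rangle .$$

**Definition 2.1.** A policy $\pi$ is *compatible* if $A_\pi=f_{\pi,w}$ for some $w$. Equivalently, $Q_\pi(s,a)=b(s)+\langle w,\phi(s,a)\rangle$ for some function $b$. It is *$\zeta$-compatible* if some $w$ with $\|w\|_\phi\le2H$ satisfies $|\mathsf E_\mu[A_\pi-f_{\pi,w}]|\le\zeta$ for all $\mu\in\Pi$.

A compatible policy is $0$-compatible, since $|Q_\pi|\le H$. In [1], the actor and the critic share features, so $\psi=\phi$.

### 2.3 Projected Natural Policy Gradient

Let $\psi=\phi$, let $\Theta$ be the set of all valid parameters, and put $G(\theta)=\mathsf E_{\pi_\theta}[\int_A\phi\phi^\top\mathrm d\lambda]$. The Proj–NPG update of [1] projects $\theta+\eta G(\theta)^\dagger\nabla_\theta V_{\pi_\theta}(\rho)$ onto $\Theta$ in the seminorm of $G(\theta)$. Under exact compatibility, [1, Theorem 3.8] states that after $n$ steps its gap to every policy in $\Pi$ is $O(1/n)$.

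**Proposition 2.2 (Proj–NPG can stall).** *For every $\gamma\in(0,1)$ there is an MDP with four states, two actions and uniform $\rho$, and a linear class, with the following properties. The advantage of every policy lies in the span of $\phi$. For every step size, Proj–NPG has a fixed point whose value $V(\rho)$ is $\gamma/16$ below that of another policy in the class.*

The proof is in Appendix A. The argument in [1] optimizes each state separately, which a parameter shared between states does not permit. The example does not affect the results of [1] for direct parametrization.

## 3 Main results

### 3.1 An optimistic scheme over actor–critic pairs

By (1), the reward minus the advantage of the comparator has the same mean under every policy. A proposed actor, critic and value can therefore be tested on data from any other policy, without importance weights.

Fix $B\ge1$. A *hypothesis* is a triple $h=(\pi,f,c)$ consisting of a policy, a measurable $f:S\times A\to[-B,B]$ and a number $|c|\le2B$. Define
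$$M(\mu,h)=\mathsf E_\mu[r-f]-c,\qquad J(h)=\mathsf E_\pi[r-f].$$
If $f=f_{\pi,w}$, then $J(h)=J(\pi)$.

A finite set $\mathcal H$ of hypotheses has *dimension $D$ and tail $\tau$* if each of its functions can be written as $f=f_0+\langle y_f,Y\rangle$. Here $f_0$ lies in a fixed space of bounded measurable functions of dimension at most $D$, $Y$ is a fixed measurable map from $S\times A$ to the unit ball of a separable Hilbert space, and $\|y_f\|\le\tau$.

**Algorithm 1.** Given $\mathcal H$, $K\in\mathbb N$ and a tolerance $\zeta\ge0$, put
$$p=1+\log|\mathcal H|,\qquad t=B\sqrt{8\log(2K)},\qquad \eta=\frac1{6t}\sqrt{\frac{p}{(D+2)K}},\qquad W_1\equiv1 .$$
For $i=1,\dots,K$:

1. Draw $h_i=(\pi_i,f_i,c_i)$ from the law $\nu_i\propto W_i$. Independently draw $n_i\in\{1,\dots,K\}$ with $\mathbb P(n_i\ge j)=1/j$ for $j\le K$.
2. Perform $n_i$ rollouts of $\pi_i$. For each $h=(\pi,f,c)$, let $\widehat M_i(h)$ be the mean of $r-f-c$ over their last state-action pairs.
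3. Put $I_i(h)=\mathbf 1\{|\widehat M_i(h)|>\zeta+t/\sqrt{n_i}\}$ and $W_{i+1}(h)=W_i(h)\,e^{\eta c}\,2^{-I_i(h)}$.

Return a uniformly chosen $\widehat h$ among $h_1,\dots,h_K$, and call its policy $\widehat\pi$.

The expected number of rollouts is at most $K(1+\log K)$.

**Theorem 3.1.** *Suppose that $h^*=(\pi^*,f^*,c^*)\in\mathcal H$ satisfies $|M(\pi,h^*)|\le\zeta$ for every policy $\pi$ occurring in $\mathcal H$. Then*
$$c^*-\mathbb EJ(\widehat h)\le50B\sqrt{\frac{(D+2)\,p\log(2K)}K}+2\sqrt{D+2}\,\zeta+\tau .$$

### 3.2 Convergence for linear policies

For a linear class, $f_{\pi_\theta,w}$ is a linear combination of the entries of $\phi$ and of $\int_A\phi\psi^\top\mathrm d\lambda$. The latter matrix is the statewise version of $G(\theta)$. All candidate advantages thus lie in one space of dimension at most $d(m+1)$, whatever the dynamics.

**Theorem 3.2 (One compatible critic suffices).** *Let $\Pi$ be a linear class, $\zeta\ge0$ and $K\in\mathbb N$. With suitable inputs, Algorithm 1 returns $\widehat\pi\in\Pi$ such that, for every $\zeta$-compatible $\pi\in\Pi$,*
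$$J(\pi)-\mathbb EJ(\widehat\pi)\le CH\log(2HK)\sqrt{\frac{md(m+d)}K}+4\sqrt{md}\,\zeta ,$$
*where $C$ is an absolute constant.*

In the geometry of [1], the regularized optimum supplies its own critic. Recall that $\operatorname{FR}^2(\pi_\theta(\cdot|s)^2,\lambda^2)=4\|u_\theta(s,\cdot)-1\|_{L^2_\lambda}^2$. For $\beta>0$, let $V^\beta_\pi$ be the value of $\pi$ for the reward $r-\frac\beta8\operatorname{FR}^2(\pi(\cdot|s)^2,\lambda^2)$. Put $Q^\beta_\pi=r+\gamma PV^\beta_\pi$ and $J_\beta(\pi)=(1-\gamma)V_\pi^\beta(\rho)$.

A policy $\pi$ is *regularized-optimal* if it solves the regularized Bellman equation. This means that at every state its density maximizes
$$\int_AQ^\beta_\pi(s,\cdot)\,u\,\mathrm d\lambda-\tfrac\beta2\|u-1\|^2_{L^2_\lambda}$$
over probability densities $u\in L^2_\lambda$.

**Corollary 3.3 (Policy realizability suffices).** *Let the densities in a linear class $\Pi$ be bounded by $U$, and put $B=1+\beta U$. Suppose that some $\pi^*\in\Pi$ with positive density is regularized-optimal. With suitable inputs, Algorithm 1 gives*
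$$J_\beta(\pi^*)-\mathbb EJ_\beta(\widehat\pi)\le CB\log(2BK)\sqrt{m^3/K}.$$

The proofs of these three results are in Appendix B.

### 3.3 The dichotomy

A *link* is a function $\sigma:[0,1]\to[c_\sigma,1-c_\sigma]$ whose difference quotients lie in $[c_\sigma,1/c_\sigma]$, for some $c_\sigma>0$. With $A=\{0,1\}$, it defines the policies
$$\pi_\theta(1|s)=\sigma(\langle\theta,x(s)\rangle),\qquad\theta\in\Theta .$$
Affine links give linear policies. The logistic link $\sigma(z)=1/(1+e^{-z})$ gives log-linear, or softmax, policies.

An *instance of size $N$* consists of an MDP, a compact convex $\Theta\subset\mathbb R^m$, and features $x$ and $\phi$, such that:

- $m,d,H\le N$;
- $\|\theta\|_2\le3/2$, $\|x(s)\|_2\le2$ and $\langle\theta,x(s)\rangle\in[0,1]$ for all $\theta\in\Theta$ and $s\in S$;
- some maximizer of $J$ over the class is compatible.

Let $T_\sigma(N)$ be the least number of rollouts with which some learner, on every such instance, returns with probability at least $2/3$ a policy satisfying $J\ge\max_\Theta J(\pi_\theta)-1/N$. The learner may use and return policies outside the class, and its computation is unrestricted.

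**Theorem 3.4 (Dichotomy).** *Let $\sigma$ be a link. As $N\to\infty$, the following hold.*

1. *If $\sigma$ is a polynomial of degree $q$, then $N^{q+1-o(1)}\le T_\sigma(N)\le N^{q+6+o(1)}$.*
2. *If $\sigma$ is not a polynomial, then $T_\sigma(N)$ grows faster than every power of $N$.*
3. *If $\sigma$ is logistic, then $T_\sigma(N)=N^{\Theta(\log N)}$.*

All three lower bounds follow from one estimate. Define
$$\Delta_y^q\sigma(z)=\sum_{i=0}^q(-1)^{q-i}\binom qi\sigma(z+iy),\qquad \kappa_q(\sigma)=2^{-q}\max_{z,y\ge0,\ z+qy\le1}|\Delta_y^q\sigma(z)| .$$

**Theorem 3.5 (Lower bound).** *Let $q\ge1$, $k=q+1$ and $n\ge2$, and suppose that $\kappa=\kappa_q(\sigma)>0$. There is a constant $C$, depending only on $\sigma$, such that*
$$T_\sigma(N)\ge\frac{\kappa\,n^k}{9k^2}-C\qquad\text{whenever}\qquad N\ge\frac{Ck^4n}{\kappa}\log\frac{kn}\kappa .$$

**Proof ideas.** The agent repeatedly spells a word of $k$ letters and can earn a reward only when it equals a hidden word. After each guess, a lottery decides whether one random letter is audited. For the best policy, a guess with $e$ wrong letters fails the audit with probability about $e/k$, and a failure ends all future rewards.

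Finite differences of $\sigma$ let us lower this policy's audit probability by an amount proportional to $1/e$. The resulting gain is the same for every $e\ge1$, and it vanishes at $e=0$. We choose $\gamma$ so that this gain equals the reward for a correct guess. The value of a guess is then exactly affine in $e$, so $kn$ critic features suffice. A learner still has $n^k$ words to search. The full proof is in Appendix C, and Theorem 3.4 is deduced in Appendix D.

**Remark 3.6.** In the hard instances $\|x(s)\|_2^2\le3$. One may therefore append the rescaled critic features to $x$, and zeros to $\theta$. For the logistic link, the advantage of the best policy is then linear in $\nabla_\theta\log\pi_\theta$, which is compatibility in the original sense of [2].

## 4 Limitations and conclusion

One compatible critic gives polynomial sample complexity exactly for polynomial links. This is a statistical reason to use the linear policies suggested by the FR geometry.

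Our results count rollouts only. Algorithm 1 stores exponentially many weights and takes the tolerance $\zeta$ as an input. Some computational difficulty is inherent: optimizing a state-independent randomized action in a known MDP is NP-hard [25], and these policies form a linear class that is compatible with tabular critic features.

The bounds in Theorem 3.4(1) differ by a factor $N^{5+o(1)}$. The dichotomy concerns two actions and one logit, whereas Theorem 3.2 holds for general action spaces. The softmax upper bound uses that $\|\theta\|_2\|x\|_2\le3$ is smaller than the radius of convergence of the logistic function.

---

The appendices are organized as follows. Appendix A gives the example for Proj–NPG, and Appendix B analyzes Algorithm 1. Appendix C constructs the hard instances. Appendix D combines the two sides.

## A A suboptimal fixed point: Proposition 2.2

Let $S=\{0,1,2,3\}$ and $A=\{-1,1\}$, with $\lambda$ and $\rho$ uniform. Put $x_0=(0,0)$, $x_1=(1,0)$, $x_2=(0,1)$, $x_3=(1,1)$, and
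$$\phi(s,a)=(\mathbf e_s,\,a x_s)\in\mathbb R^4\times\mathbb R^2,\qquad r(s,a)=a\langle(\tfrac12,\tfrac12),x_s\rangle ,$$
where $\mathbf e_s$ is the standard basis vector. From states $1$ and $3$, action $-1$ leads to state $2$. Every other transition leads to state $0$.

Normalization forces the first four coordinates of $\theta$ to equal $1$. The last two, denoted $\vartheta$, range over the hexagon $|\vartheta_1|,|\vartheta_2|,|\vartheta_1+\vartheta_2|\le1$. The mean action at $s$ is $\langle\vartheta,x_s\rangle$.

For any policy $\pi$, the coefficient of $a$ in $Q_\pi(s,a)$ is $\langle w,x_s\rangle$ with $w=(\frac12-\frac\gamma2V_\pi(2),\frac12)$. The span of $\phi$ contains all functions of $s$ alone, so it contains $A_\pi$.

In the class, $V_{\pi_\theta}(2)=\vartheta_2/2$. Summing over the states gives
$$4V_{\pi_\theta}(\rho)=\tfrac32(\vartheta_1+\vartheta_2)+\tfrac\gamma4\vartheta_2(2-2\vartheta_1-\vartheta_2).$$
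Let $\theta^0$ correspond to $\vartheta=(1,0)$. For every $\theta\in\Theta$,
$$\langle\nabla_\theta V_{\pi_{\theta^0}}(\rho),\theta-\theta^0\rangle=\tfrac38(\vartheta_1+\vartheta_2-1)\le0 .$$
The six features are linearly independent and $\rho,\lambda$ have full support, so $G(\theta^0)$ is positive definite. The last inequality is therefore exactly the condition for the projected step to return $\theta^0$. The value at $\vartheta=(0,1)$ is larger by $\gamma/16$. ∎

## B Analysis of the optimistic scheme

### B.1 The general bound: Theorem 3.1

Put $D'=D+2$. We may assume $K\ge\max\{4,p\}$, since otherwise the bound exceeds $4B$ and is trivial. Then $t\ge4B\ge|M|$, and $|\eta c|\le1/2$ for every hypothesis.

Since $|r-f|\le2B$, Hoeffding's inequality gives, conditionally on the past and on $(h_i,n_i)$,
$$\mathbb P\big(|\widehat M_i(h)-M(\pi_i,h)|>t/\sqrt{n_i}\big)\le2e^{-t^2/(8B^2)}=1/K\qquad\text{for each }h. \tag{2}$$
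In particular, $\mathbb EI_i(h^*)\le1/K$.

*Detection of residuals.* Condition on the past and on $h_i$. Fix $h$ and put $x=|M(\pi_i,h)|\le t$. We claim that
$$x^2\le34t^2\,\mathbb P(I_i(h)=1)+4\zeta^2+16t^2/K. \tag{3}$$
There is nothing to prove unless $x>2\zeta$ and $x^2>16t^2/K$. In that case $n_0=\lceil16t^2/x^2\rceil$ is at most $\min\{K,17t^2/x^2\}$. If $n_i\ge n_0$, then $t/\sqrt{n_i}\le x/4$, and by (2), with conditional probability at least $1/2$,
$$|\widehat M_i(h)|\ge3x/4>\zeta+t/\sqrt{n_i}.$$
Hence $\mathbb P(I_i(h)=1)\ge1/(2n_0)\ge x^2/(34t^2)$, which proves (3).

*A trace inequality.* Condition on the past. Let $\bar c_i$ and $\bar J_i$ be the means of $c$ and $J(h)$ under $\nu_i$. Let $F_i$ be the conditional mean of $\sum_h\nu_i(h)I_i(h)$. Writing $\pi_h$ for the policy of $h$, consider the matrix
$$X_{h,h'}=\sqrt{\nu_i(h)\nu_i(h')}\,M(\pi_h,h').$$
Its trace is $\bar J_i-\bar c_i$. By (3), $\|X\|_F^2\le34t^2F_i+4\zeta^2+16t^2/K$.

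The decomposition of $f$ gives $X=X_0+X_1$. The matrix $X_0$ comes from the functions $r-c-f_0$, so its rank is at most $D'$. The matrix $X_1$ has entries
$$-\big\langle\sqrt{\nu_i(h)}\,\mathsf E_{\pi_h}[Y],\ \sqrt{\nu_i(h')}\,y_{f'}\big\rangle .$$
It is a product of two operators with Hilbert–Schmidt norms at most $1$ and $\tau$, so its nuclear norm is at most $\tau$. If $P_0$ is the orthogonal projection onto the range of $X_0$, then
$$|\operatorname{tr}X|\le|\operatorname{tr}(P_0X)|+|\operatorname{tr}((\mathrm{Id}-P_0)X_1)|\le\sqrt{D'}\,\|X\|_F+\tau .$$
Using $\sqrt{ab}\le a/(4\eta)+\eta b$, we obtain
$$\bar c_i-\bar J_i\le\frac{F_i}{4\eta}+34\eta D't^2+4t\sqrt{D'/K}+2\sqrt{D'}\,\zeta+\tau. \tag{4}$$

*The potential.* Let $Z_i=\sum_hW_i(h)$. Since $1/2\le e^{\eta c}\le1+\eta c+4\eta^2B^2$,
$$\frac{Z_{i+1}}{Z_i}=\sum_h\nu_i(h)e^{\eta c}\Big(1-\frac{I_i(h)}2\Big)\le1+\eta\bar c_i+4\eta^2B^2-\frac14\sum_h\nu_i(h)I_i(h).$$
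Also $Z_1=|\mathcal H|$ and $\mathbb E\log Z_{K+1}\ge\mathbb E\log W_{K+1}(h^*)\ge K\eta c^*-1$. Taking logarithms and summing gives
$$\frac1K\sum_{i=1}^K\mathbb E\Big[c^*-\bar c_i+\frac{F_i}{4\eta}\Big]\le\frac p{\eta K}+4\eta B^2 .$$
Adding the average of (4) cancels the terms $F_i$. Thus
$$c^*-\mathbb EJ(\widehat h)\le\frac p{\eta K}+36\eta D't^2+4t\sqrt{D'/K}+2\sqrt{D'}\,\zeta+\tau .$$
By the choice of $\eta$, the first three terms sum to at most $16t\sqrt{D'p/K}$. Finally, $16\sqrt8<50$. ∎

### B.2 Linear policies: Theorem 3.2

We use the volumetric bound: a subset of a seminorm ball of radius $R$ in $\mathbb R^j$ contains an $\varepsilon$-net of at most $(1+2R/\varepsilon)^j$ points.

Give $\mathbb R^m$ the seminorm $\|\theta\|_\psi=\sup_s\int_A|\langle\theta,\psi\rangle|\,\mathrm d\lambda$, which equals $1$ on $\Theta$. For $\theta,\theta'\in\Theta$,
$$\|f_{\pi_\theta,w}\|_\infty\le\|w\|_\phi,\qquad\|f_{\pi_\theta,w}-f_{\pi_{\theta'},w'}\|_\infty\le\|w-w'\|_\phi+\|w\|_\phi\|\theta-\theta'\|_\psi .$$
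Let $\mathcal H$ consist of the triples $(\pi_\theta,f_{\pi_\theta,w},c)$, where $\theta$ ranges over a $1/(2HK)$-net of $\Theta$, $w$ over a $1/K$-net of $\{\|w\|_\phi\le2H\}$, and $c$ over a $1/K$-net of $[-1,1]$. We may take
$$B=2H,\qquad D=d(m+1),\qquad\tau=0,\qquad|\mathcal H|\le(1+4HK)^{m+d+1}.$$

Let $\pi=\pi_\theta$ be $\zeta$-compatible with critic $w$. By (1), $|\mathsf E_\mu[r-f_{\pi,w}]-J(\pi)|\le\zeta$ for every $\mu\in\Pi$. Rounding $(\theta,w,J(\pi))$ to the nets gives $h^*\in\mathcal H$ with $|M(\mu,h^*)|\le\zeta+3/K$ and $c^*\ge J(\pi)-1/K$. Apply Theorem 3.1 with tolerance $\zeta+3/K$, and use $J(\widehat h)=J(\widehat\pi)$ and $D+2\le4md$. ∎

### B.3 The regularized objective: Corollary 3.3

Write $\|u_\theta\|$ for the $L^2_\lambda$ norm at the current state, so that $\|u_\theta-1\|^2=\|u_\theta\|^2-1$. Define
$$f_\theta=\beta\big(u_\theta-\tfrac12\|u_\theta\|^2-\tfrac12\big).$$
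Then $\int_Af_\theta u_\theta\,\mathrm d\lambda=\frac\beta2\|u_\theta-1\|^2$. Hence a hypothesis $h=(\pi_\theta,f_\theta,c)$ has $J(h)=J_\beta(\pi_\theta)$.

Let $\pi^*=\pi_{\theta^*}$. Its density is positive, so the first-order condition says that $Q^\beta_{\pi^*}-\beta u_{\theta^*}$ is $\lambda$-a.e. constant in $a$. Since
$$V^\beta_{\pi^*}=\int_AQ^\beta_{\pi^*}u_{\theta^*}\,\mathrm d\lambda-\tfrac\beta2(\|u_{\theta^*}\|^2-1),$$
it follows that $Q^\beta_{\pi^*}-V^\beta_{\pi^*}=f_{\theta^*}$ for $\lambda$-a.e. $a$. Therefore, for every $\mu\in\Pi$,
$$\mathsf E_\mu[r-f_{\theta^*}]=\mathsf E_\mu[V^\beta_{\pi^*}-\gamma PV^\beta_{\pi^*}]=J_\beta(\pi^*).$$

The functions $f_\theta$ are bounded by $B$ and span a space of dimension at most $1+m+m^2$. They satisfy $\|f_\theta-f_{\theta'}\|_\infty\le2\beta\|u_\theta-u_{\theta'}\|_\infty$. Take a $1/(\beta K)$-net of the densities in the supremum norm and a $1/K$-net of $[-B,B]$. The resulting set has $|\mathcal H|\le(1+2BK)^{m+1}$. Theorem 3.1 with tolerance $3/K$ gives the claim. ∎

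## C The hard instances: Theorem 3.5

Constants $C$ depend only on $\sigma$. Fix $z_0,y$ attaining $\kappa=\kappa_q(\sigma)\le1/2$, and let $\varsigma$ be the sign of $\Delta^q_y\sigma(z_0)$. Put $\mathsf h_k=\sum_{j=1}^k1/j\le k$ and $[n]=\{1,\dots,n\}$.

### C.1 Construction

Let $\vartheta=(\vartheta_{l,i})$ range over the $k\times n$ matrices whose rows are probability vectors. Let $\Theta$ consist of the vectors $\theta=(1,\vartheta/\sqrt k)$. Then $m=kn+1$ and $\|\theta\|_2^2\le2$. A logit $z+\sum c_{l,i}\vartheta_{l,i}$ corresponds to the feature $x=(z,\sqrt k\,c)$. For a word $\mathbf j\in[n]^k$, let $\pi_{\mathbf j}$ be the policy with $\vartheta_{l,i}=\mathbf 1\{i=j_l\}$.

A *probe of $(l,i)$* consists of $L$ consecutive steps with logit $\vartheta_{l,i}/\sqrt k$, where $L$ is chosen below. It *passes* if the frequency of action $1$ is at least $\frac12(\sigma(0)+\sigma(k^{-1/2}))$. Let $\alpha_0$ and $\alpha_1$ be its failure probabilities when $\vartheta_{l,i}=0$ and $\vartheta_{l,i}=1$. By Hoeffding's inequality,
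$$\max\{\alpha_1,1-\alpha_0\}\le e^{-c_\sigma^2L/(2k)} .$$

The MDP $\mathcal M_{\mathbf j}$ runs in rounds of $\ell=knL+L+2$ steps. Every round starts at the initial state $s_0$ and has four stages.

1. **Guess** ($knL$ steps). Every pair $(l,i)$ is probed. For each $l$, a letter $i_l$ is drawn uniformly among those that passed in row $l$, or from $[n]$ if none passed. This gives the guess $\mathbf i$.

2. **Prize** (one step). The state carries a flag, which the transition into this stage sets to $\mathbf 1\{\mathbf i=\mathbf j\}$. The logit is $\frac1k\sum_l\vartheta_{l,i_l}$. The reward is the flag times the action. All other rewards are zero.

3. **Lottery** (one step). The state shows three independent draws: a uniform ordering $l_1,\dots,l_k$ of the rows, a uniform $\xi\in\{0,1\}^q$, and an index $u\in\{0,\dots,q\}$ with probability $1/((k-u)\mathsf h_k)$. The logit is
$$z_0+y\sum_{t\le u}\xi_t\,\vartheta_{l_t,i_{l_t}}+y\sum_{u<t\le q}\xi_t .$$
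Put $\chi=\varsigma(-1)^{q-\sum_t\xi_t}$. The round is *audited* if the action $a$ satisfies $(2a-1)\chi=-1$.

4. **Audit** ($L$ steps). A fresh uniform row $l$ is drawn and $(l,i_l)$ is probed. An audited round *stops* the process if this probe fails. An unaudited round stops it with probability $\alpha_1$, regardless of the probe. Stopping leads to an absorbing state with logit $0$. Otherwise the process returns to $s_0$.

The state records the history of the current round, so this is a finite MDP. We include both flag values for every guess in the state space. Thus $\mathbf j$ affects only the transition that sets the flag. All logits lie in $[0,1]$, and $\|x(s)\|_2^2\le1+kqy^2\le3$.

*Choice of $L$.* Put $\iota=2kn\,e^{-c_\sigma^2L/(2k)}$. Taking $L=\lceil Ck\log(kn/\kappa)\rceil$ with $C$ large ensures
$$10k^3\ell\,\iota\le c_\sigma^3\kappa. \tag{5}$$
In particular, $\alpha:=\alpha_0-\alpha_1\ge1/2$. Define
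$$\kappa'=\frac{\alpha\kappa}{k\mathsf h_k}\in\Big[\frac\kappa{2k^2},1\Big].$$
Then (5) gives $\iota\le\kappa'/5$.

*Choice of $\gamma$.* In one round of $\pi_{\mathbf j}$, let $p_*$ be the probability that $\mathbf i=\mathbf j$, and let $s_*$ be the probability of stopping. By symmetry, neither depends on $\mathbf j$. A union bound over the probes gives $1-p_*\le\iota$ and $s_*\le\iota$. Hence $\kappa'p_*-s_*\ge\kappa'/2$. Define $\gamma$ by
$$\gamma^{-\ell}=1+\kappa'p_*-s_* . \tag{6}$$
It follows that
$$1-\gamma^\ell\ge\kappa'/3,\qquad H\le3\ell/\kappa'. \tag{7}$$

### C.2 Exact compatibility

**Lemma C.1.** *Under $\pi_{\mathbf j}$, a round whose guess has $e$ wrong letters stops the process with probability*
$$\alpha_1+\frac{\alpha e}{2k}-\kappa'\,\mathbf 1\{e\ge1\}.$$

*Proof.* Given a lottery state with logit $z$, the audit probability is $\frac12-\chi(\sigma(z)-\frac12)$. We average over $\xi$, noting that $\mathbb E_\xi\chi=0$.

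If the letters in rows $l_1,\dots,l_u$ are all correct, then $z=z_0+y\sum_t\xi_t$, and so $\mathbb E_\xi[\chi\sigma(z)]=\kappa$. If the letter in some row $l_t$ with $t\le u$ is wrong, then flipping $\xi_t$ preserves $z$ and reverses $\chi$. In that case the mean is zero.

Let $P_u$ be the probability that the first $u$ rows of the ordering are correct. If $e\ge1$, the first wrong row has position $u+1$ with probability $P_u\,e/(k-u)$. These probabilities sum to one over $u=0,\dots,k-1$. Therefore
$$\mathbb P(\text{audit})=\frac12-\frac\kappa{\mathsf h_k}\sum_{u=0}^{k-1}\frac{P_u}{k-u}=\frac12-\frac\kappa{\mathsf h_k\,e}\qquad(e\ge1).$$
For every $e\ge0$, the stopping probability equals $\alpha_1+\mathbb P(\text{audit})\,\alpha e/k$. This gives the claim. ∎

**Lemma C.2.** *There is one feature map $\phi$, of dimension $kn$, such that $\pi_{\mathbf j}$ is compatible in $\mathcal M_{\mathbf j}$ for every $\mathbf j$.*

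*Proof.* Let $v=V_{\pi_{\mathbf j}}(s_0)$. Decomposing over the first round gives
$$v=\gamma^{knL}p_*\sigma(1)+\gamma^\ell(1-s_*)v .$$
By (6), $1-\gamma^\ell(1-s_*)=\gamma^\ell\kappa'p_*$, so
$$\gamma^{L+2}\,v=\sigma(1)/\kappa'. \tag{8}$$
In particular, $v$ does not depend on $\mathbf j$. By Lemma C.1 and (8), the value on entering the prize stage with $e$ wrong letters is
$$\sigma(1)\mathbf 1\{e=0\}+\frac{\sigma(1)}{\kappa'}\Big(1-\alpha_1-\frac{\alpha e}{2k}+\kappa'\mathbf 1\{e\ge1\}\Big)=\frac{\sigma(1)}{\kappa'}\Big(1+\kappa'-\alpha_1-\frac{\alpha e}{2k}\Big). \tag{9}$$

Call a function of $\mathbf j$ *additive* if it has the form $\sum_lF_l(j_l)$. We check that $Q_{\pi_{\mathbf j}}(s,1)-Q_{\pi_{\mathbf j}}(s,0)$ is additive at every state $s$.

- In the guess stage, (9) shows that $Q_{\pi_{\mathbf j}}(s,a)$ is a fixed affine function of $\sum_l\mathbb P(i_l\ne j_l\mid s,a)$. The $l$-th term depends on $\mathbf j$ only through $j_l$.
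- At a prize state the difference equals the flag, which is part of the state.
- At a lottery state, $Q_{\pi_{\mathbf j}}(s,a)$ is $\gamma^{L+1}v(1-\alpha_1-\alpha e/k)$ or $\gamma^{L+1}v(1-\alpha_1)$, according to whether $a$ triggers the audit. The function $e$ is additive.
- In the audit of row $l$, the action values depend on $\mathbf j$ only through $j_l$.
- At the absorbing state the difference is zero.

Write the difference as $\sum_lF_l(s,j_l)$. Take $\phi(s,a)=a\,(F_l(s,i))_{l,i}$ and $w_{l,i}=\mathbf 1\{i=j_l\}$. Then $Q_{\pi_{\mathbf j}}(s,a)=Q_{\pi_{\mathbf j}}(s,0)+\langle w,\phi(s,a)\rangle$. ∎

### C.3 Optimality within the class

**Lemma C.3.** *The policy $\pi_{\mathbf j}$ maximizes $J$ over the class in $\mathcal M_{\mathbf j}$.*

*Proof.* Fix $\theta\in\Theta$ and put $\delta=1-\frac1k\sum_l\vartheta_{l,j_l}$. Let $p_\theta$ and $s_\theta$ be the probabilities of a correct guess and of stopping in one round of $\pi_\theta$. Then
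$$V_{\pi_\theta}(s_0)=\frac{\gamma^{knL}\,p_\theta\,\sigma(1-\delta)}{1-\gamma^\ell+\gamma^\ell s_\theta}. \tag{10}$$

Each logit involves at most one entry of each row, with coefficient at most $1$. Hence the logits of $\pi_\theta$ and $\pi_{\mathbf j}$ differ by at most $k\delta$, and
$$\pi_\theta(a|s)\ge(1-k\delta/c_\sigma^2)\,\pi_{\mathbf j}(a|s).$$
Put $\Lambda=k\ell/c_\sigma^2$. By Bernoulli's inequality, every event in one round is at least $1-\Lambda\delta$ times as likely under $\pi_\theta$ as under $\pi_{\mathbf j}$. Applying this to a wrong guess and to stopping gives
$$p_\theta\le p_*+\iota\Lambda\delta,\qquad s_\theta\ge s_*-\iota\Lambda\delta .$$

Also $\sigma(1-\delta)\le\sigma(1)(1-c_\sigma\delta)$ and $p_*\ge1/2$. Relative to its value at $\pi_{\mathbf j}$, the numerator of (10) is therefore multiplied by at most $1+(2\iota\Lambda-c_\sigma)\delta$. By (7), the denominator is multiplied by at least $1-3\iota\Lambda\delta/\kappa'$. Condition (5) gives $5\iota\Lambda/\kappa'\le c_\sigma$, so the first factor is at most the second. ∎

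### C.4 The information bound

By (7) and (8), $v\ge\sigma(1)/\kappa'$ and $J(\pi_{\mathbf j})\ge\sigma(1)/(3\ell)$. For $C$ large, the condition on $N$ in the theorem implies
$$N\ge\max\{kn+1,\ 3\ell/\kappa',\ 6\ell/\sigma(1)\}.$$
By Lemmas C.2 and C.3, every $\mathcal M_{\mathbf j}$ is then an instance of size $N$. A successful output must have $V(s_0)\ge v/2$. The data $\gamma,\Theta,x,\phi$ given to the learner do not depend on $\mathbf j$.

Let $\mathcal M_\varnothing$ be the MDP in which the flag is always set to $0$. Run a learner for at most $T$ rollouts in $\mathcal M_\varnothing$, and call its output $\widehat\pi$. Draw $\mathbf j$ uniformly and independently. We can couple this run with the run in $\mathcal M_{\mathbf j}$ so that they agree until $\mathbf j$ is guessed.

By (7), under any policy the expected number of guesses in a rollout is at most $\sum_{i\ge0}\gamma^{i\ell}\le R:=3/\kappa'$. The two runs therefore differ with probability at most $TR/n^k$.

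Likewise, a fresh rollout of $\widehat\pi$ in $\mathcal M_{\mathbf j}$ contains a correct guess with probability at most $R/n^k$. From the first correct guess onward, it collects at most $R$ in expectation. So the mean value of $\widehat\pi$ in $\mathcal M_{\mathbf j}$ is at most $R^2/n^k$. By Markov's inequality, this value reaches $v/2$ with probability at most $6R/(\sigma(1)n^k)$.

A learner that succeeds with probability $2/3$ on every instance must thus satisfy
$$\frac23\le\frac R{n^k}\Big(T+\frac6{\sigma(1)}\Big).$$
Since $R\le6k^2/\kappa$, this gives $T\ge\kappa n^k/(9k^2)-6/\sigma(1)$. ∎

## D The dichotomy: Theorem 3.4

### D.1 Upper bounds

With $g_w(s)=\langle w,\phi(s,1)-\phi(s,0)\rangle$, we have
$$f_{\pi_\theta,w}(s,a)=\big(a-\sigma(\langle\theta,x(s)\rangle)\big)g_w(s).$$
Build $\mathcal H$ as in Appendix B.2, using a Euclidean $c_\sigma/(4HK)$-net of $\Theta$. Then $B=2H\le2N$ and $p=O(N\log(NK))$. Some hypothesis has residuals at most $3/K$ and $c^*\ge\max_\Theta J(\pi_\theta)-1/K$.

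It suffices to make the expected gap at most $1/(6N)$. Indeed, the gap is nonnegative, so it then exceeds $1/N$ with probability at most $1/6$. Aborting after $6K(1+\log K)$ rollouts adds at most $1/6$ to the failure probability.

If $\sigma$ has degree $q$, we may take $D=d(1+(m+1)^q)$ and $\tau=0$. By Theorem 3.1, $K=N^{q+6+o(1)}$ suffices.

For the logistic link, write $\sigma(z)=\sum_jb_jz^j$. The radius of convergence is $\pi>3$, so $\epsilon_q=\sum_{j>q}|b_j|3^j$ decays geometrically. Let $f_0$ be obtained by truncating the series at degree $q$, which gives the same $D$ as above.

Apply Auerbach's lemma to the space $\{g_w\}$ with the supremum norm. For $\|w\|_\phi\le2H$, it gives $g_w=\langle w',Z\rangle$ with at most $d$ coordinates, $|w'_l|\le2H$ and $|Z_l|\le1$. Then $f-f_0=\langle y_f,Y\rangle$, where
$$Y=\frac Z{\sqrt d}\otimes\bigoplus_{j>q}\sqrt{\frac{|b_j|3^j}{\epsilon_q}}\Big(\frac x2\Big)^{\otimes j},\qquad y_f=-\sqrt d\,w'\otimes\bigoplus_{j>q}\operatorname{sgn}(b_j)\sqrt{|b_j|3^j\epsilon_q}\,\Big(\frac{2\theta}3\Big)^{\otimes j}.$$
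Here $\|Y\|\le1$ and $\|y_f\|\le2Hd\,\epsilon_q$. Some $q=O(\log N)$ makes the tail at most $1/(12N)$. Then $D=N^{O(\log N)}$, and Theorem 3.1 shows that $K=N^{O(\log N)}$ suffices.

### D.2 Lower bounds

Fix $q$ with $\kappa_q(\sigma)>0$. Taking $n=\lfloor N/\log^2N\rfloor$ in Theorem 3.5 gives
$$T_\sigma(N)\ge N^{q+1-o(1)}.$$
A polynomial of degree $q$ has $\kappa_q>0$, which completes part 1.

We next use Whitney's theorem with Sendov's constant [24]. For every continuous $\sigma$ on $[0,1]$, there is a polynomial $P$ of degree less than $q$ with
$$E:=\|\sigma-P\|_{L^\infty[0,1]}\le6\max_{z,y}|\Delta_y^q\sigma(z)|=6\cdot2^q\kappa_q(\sigma). \tag{11}$$
If $\sigma$ is not a polynomial, then $\kappa_q(\sigma)>0$ for every $q$. This proves part 2.

Finally, let $\sigma$ be logistic, and take $P$ in (11) to be a best approximation, so that $|P|\le2$ on $[0,1]$. The entire function
$$\Gamma(z)=1-(1+e^{-z})P(z)$$
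satisfies $|\Gamma|\le2E$ on $[0,1]$ and $\Gamma(\mathrm i\pi)=1$. Bernstein's lemma on the growth of polynomials [27] gives $|\Gamma|\le C^q$ on $\{|z|\le4\}$, for an absolute constant $C$.

Let $\omega\in(0,1)$ be the harmonic measure of $[0,1]$ at $\mathrm i\pi$ in the domain $\{|z|<4\}\setminus[0,1]$. The two-constants theorem [27] gives
$$1=|\Gamma(\mathrm i\pi)|\le(2E)^\omega\,C^{q(1-\omega)} .$$
With (11), this yields $\kappa_q(\sigma)\ge e^{-C'q}$ for all $q\ge1$, where $C'$ is absolute.

Choose $q=\lfloor(\log N)/(4C')\rfloor$ and $n=\lfloor\sqrt N\rfloor$. Then $\kappa_q\ge N^{-1/4}$, and the condition of Theorem 3.5 holds for large $N$. That theorem gives $T_\sigma(N)\ge N^{\Omega(\log N)}$, which completes part 3. ∎
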